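# Asymptotically Optimal Sensing Dictionaries for Thresholding at Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how far a sensing dictionary can improve thresholding in a given real dictionary of $K$ atoms, for large $K$. Signs are random, magnitudes are fixed, and each atom is used independently with probability between $(\log K)^{-2+\gamma}$ and $1/2$. One concave program per atom yields a sensing dictionary and a number $Z$. This sensing dictionary fails with probability at most $3(Z+1/K)$, while *every* sensing dictionary fails with high probability once $Z$ exceeds a level of size $K^{o(1)}$. No incoherence is assumed. For uniformly random supports in the same range, the design is therefore optimal in sparsity up to a factor $1+o(1)$, apart from $K^{o(1)}$ exceptional atoms. There are no exceptions if the 2-Babel function is $O(1/\sqrt{\log K})$. We also construct incoherent dictionaries for which the customary design, the rescaled pseudo inverse, lowers the recoverable sparsity from order $d/\log d$ to at most order $\sqrt d$.**

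## I. Introduction

Thresholding looks for a sparse representation in a dictionary $\mathbf\Phi=(\varphi_1,\dots,\varphi_K)\in\mathbb R^{d\times K}$ at the price of one matrix-vector product. Coherence guarantees that cover all signals stop at about $\sqrt d$ atoms. Schnass and Vandergheynst showed that random signs remove this barrier. They also allowed the correlations to be taken with a sensing dictionary $\mathbf\Psi$, normalised by $\langle\psi_k,\varphi_k\rangle=1$, whose quality they measured by the 2-Babel function
$$\tilde\mu_2^2(S)=\max_{|\Lambda|=S}\ \max_{k\notin\Lambda}\ \sum_{j\in\Lambda}\langle\psi_k,\varphi_j\rangle^2 .$$

**Theorem 1** ([13], Theorem 4)**.** *For $S$ coefficients of equal magnitude with independent uniform signs, thresholding with $\mathbf\Psi$ fails with probability less than $2K\exp\big(-1/(128\,\tilde\mu_2^2(S))\big)$.*

They then asked which $\mathbf\Psi$ is best when the support is random too. They left this open and, as a substitute, minimised $\|\mathbf\Psi^\star\mathbf\Phi\|_F$. The minimiser $\mathbf\Psi_0$ is $(\mathbf\Phi^\dagger)^\star$ with rescaled columns.

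Ruetz and Schnass [11] extended the guarantee and the Frobenius design to non-uniform supports, and Ivanitskiy et al. [7] gave a Bernstein-type guarantee for binary coefficients. These are sufficient conditions. The converses we know of concern random matrices [4], additive noise with restricted dependence [5], or mean square and worst case performance [1], [6]. They do not determine the best probability of exact recovery in a given dictionary. The difficulty is that the $K$ interference terms may be strongly dependent and far from Gaussian, so minimising a union bound need not minimise the failure probability.

We show that at nearly linear sparsity it essentially does. The range covered includes $S\asymp d/\log d$ at bounded redundancy. If atom $j$ is used with probability $p_j$, the result is expressed through
$$h_j(w)=\log(1-p_j+p_j\cosh w),\qquad F_k(\psi)=\tfrac12\langle\psi,\varphi_k\rangle-\sum_{j\ne k}h_j(\langle\psi,\varphi_j\rangle),$$
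$$I_k=\sup_{\psi\in\mathbb R^d}F_k(\psi)\in(0,\infty],\qquad Z=\sum_k e^{-I_k}.$$
Each $F_k$ is concave. Choose near maximisers $\tilde\psi_k$ with
$$F_k(\tilde\psi_k)\ge(1-1/K)\min(I_k,2\log K).$$
The atoms $\tilde\psi_k/\langle\tilde\psi_k,\varphi_k\rangle$ form the *cosh sensing dictionary* $\mathbf\Psi_c$.

Chernoff bounds for interference [12] and filters tuned to the error rate [16] are classical in communications. The main new point is the lower bound, valid for all competing sensing dictionaries.

## II. Theoretical Analysis

We first fix the algorithm and the signals.

| Thresholding with $\mathbf\Psi$ |
|---|
| input: the signal $y$ and the size $S$ of its support |
| select: the $S$ indices with the highest scores $\lvert\langle y,\psi_k\rangle\rvert$ |

**Signal Model:**
$$y=\mathbf\Phi x,\qquad \mathbb P(x_j=1)=\mathbb P(x_j=-1)=p_j/2,\qquad \mathbb P(x_j=0)=1-p_j,$$
with independent $x_j$ and $0<p_j\le1/2$. The atoms are real and nonzero. They need not be normalised, so a known magnitude for each atom can be absorbed into it. Thresholding *succeeds* if every atom in the support $\Lambda$ scores strictly higher than every atom outside it.

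**Theorem 2.** *Let $0<\gamma\le2/3$ and $K\ge K_0(\gamma)$. For every $d$ and every dictionary $\mathbf\Phi$:*

*a) Thresholding with $\mathbf\Psi_c$ fails with probability at most $3(Z+1/K)$.*

*b) If all $p_j\ge(\log K)^{-2+\gamma}$ and $Z\ge\exp\big((\log K)^{1-\gamma/3}\big)$, then thresholding with any $\mathbf\Psi\in\mathbb R^{d\times K}$, normalised or not, succeeds with probability less than $1/\log K$.*

We use the inequalities of Hoeffding, Bernstein and Efron–Stein and basic properties of relative entropy, see [2], together with two further results.

**Theorem 3** ([14], [10])**.** *a) If $x$ has independent coordinates in $[-1,1]$ and $\mathcal K$ is closed and convex, then*
$$\mathbb P(x\in\mathcal K)\ \mathbb E\exp\big(\operatorname{dist}(x,\mathcal K)^2/16\big)\le1.$$

*b) Let $Q(X,\lambda)=\sup_a\mathbb P(a\le X\le a+\lambda)$. For independent $X_j$ and $0<\lambda_j\le\lambda$,*
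$$Q\Big(\sum_jX_j,\lambda\Big)\le C\lambda\Big(\sum_j\lambda_j^2\big(1-Q(X_j,\lambda_j)\big)\Big)^{-1/2},$$
*where $C$ is an absolute constant.*

*Proof:* [Theorem 2a] Failure requires $|\sum_{j\ne k}\langle\psi_k,\varphi_j\rangle x_j|\ge1/2$ for some $k$. Since $\mathbb Ee^{wx_j}=e^{h_j(w)}$, Chernoff's bound gives this event probability at most $2e^{-F_k(\tilde\psi_k)}\le3(e^{-I_k}+K^{-2})$. Sum over $k$. □

For part b) we turn a large value of $Z$ into many well spread vectors in $\ker\mathbf\Phi$, and these into test functions that do not depend on $\mathbf\Psi$. We then show that a successful $\mathbf\Psi$ produces a convex set of large probability, which the test functions rule out.

Throughout, $K$ is large and
$$L=\log K,\qquad\rho=L^{-2+\gamma},\qquad\eta=L^{-1/3},\qquad T=\tfrac12+\eta.$$
We write $a\preceq b$ if $a\le\exp(CL^{1-\gamma/2}\log^2L)\,b$ for an absolute constant $C$. Thus $L^{O(1)}\preceq1$ and $e^{O(\eta L)}\preceq1$, whereas the hypothesis of b) excludes $Z\preceq1$. Unmarked norms are Euclidean or operator norms, and $\circ$ is the entrywise product.

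The atoms with $I_k>L$ contribute at most $1$ to $Z$. Grouping the others by $\lceil I_k\rceil$, we find $1\le I\le2L$ and a set $\mathcal C$ of $n$ atoms with
$$I_k\le I\quad(k\in\mathcal C),\qquad Z\preceq ne^{-I}.\tag{1}$$
Let $h_j^*(u)=\sup_w(uw-h_j(w))$ and $H^*(v)=\sum_jh_j^*(v(j))$. The function $h_j^*$ is even and increases on $[0,1]$ from $0$ to $\log(2/p_j)$.

**Lemma 1.** *Drop the index $j$ and let $u=h'(\theta)$. Then*
$$|u|\le|\theta|,\qquad|u-p\theta|\le\theta^2,\qquad\theta^2\le(1/p+|\theta|)\,u\theta.\tag{2}$$
*If $|u|\le2/3$, then also*
$$|\theta|\le3|u|/p,\quad e^{|\theta|}\le7/p,\quad u\theta\le6h^*(u),\quad\theta^2h''(\theta)\le(1+|\theta|)\,u\theta.\tag{3}$$
*Moreover, $h^*(su)\le s^6h^*(u)$ whenever $s\ge1$ and $|su|\le2/3$.*

*Proof:* Take $\theta>0$. The derivatives $h''$ and $h'''$ are central moments of a variable in $[-1,1]$, so $0<h''\le1$ and $|h'''|\le2$. Together with $h''(0)=p$ and
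$$\frac1u=\frac{1-p}{p\sinh\theta}+\coth\theta\le\frac1{p\theta}+1,$$
this gives (2). If $u\le2/3$ and $\theta\ge2$, the same identity gives $\sinh\theta\le3/p$, so $e^\theta\le7/p$. For $\theta<2$ this bound is trivial.

Next, $h''=q-(h')^2$, where $q(w)=h'(w)\coth w$ is increasing and at least $\max(p,h'(w))$. Hence $q/3\le h''\le q$ on $[0,\theta]$. This yields the first and last bounds in (3), as well as
$$h^*(u)=\int_0^\theta wh''(w)\,dw\ge\frac\theta6\int_0^\theta q(w)\,dw\ge\frac{\theta u}6.$$
Since $(h^*)'(u)=\theta$, integrating this inequality proves the final claim. □

The iteration in the next proof follows the hole-filling idea from elliptic regularity [15].

**Lemma 2.** *There are a set $\mathcal D$ of atoms with $n\preceq|\mathcal D|$ and vectors $v_k\in\ker\mathbf\Phi$, $k\in\mathcal D$, such that*
$$v_k(k)=\|v_k\|_\infty=T,\qquad\|v_k\|\le L,\qquad H^*(v_k)\le I+O(\eta L),$$
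*and the matrix $V$ with rows $v_k$ satisfies $\|V\|\preceq1$.*

*Proof:* *Step 1: kernel vectors.* Put $t=\frac12-\eta$. For $k\in\mathcal C$ maximise
$$F_k(\psi)-\eta\langle\psi,\varphi_k\rangle=2tF_k(\psi)-2\eta\sum_{j\ne k}h_j(\langle\psi,\varphi_j\rangle).$$
As $I_k<\infty$, the atom $\varphi_k$ lies in the span of the others. On that span the right side tends to $-\infty$ at infinity, so a maximiser $\psi^k$ exists. Set
$$\lambda_k=\langle\psi^k,\varphi_k\rangle,\qquad w_k(j)=\langle\psi^k,\varphi_j\rangle,\qquad u_k(j)=h_j'(w_k(j))\qquad(j\ne k),$$
and $w_k(k)=u_k(k)=0$. The maximum is nonnegative, so $0\le\lambda_k\le I/\eta\le M:=2L^{4/3}$. Stationarity gives
$$\mathbf\Phi u_k=t\varphi_k,\qquad\langle u_k,w_k\rangle=t\lambda_k\le M,\qquad H^*(u_k)=F_k(\psi^k)-\eta\lambda_k\le I.$$
By (2), $|w_k(j)|\le M+1/\rho$. With $\kappa=2L^{1-\gamma/2}$, a second use of (2) gives
$$u_k(j)^2\le u_k(j)w_k(j),\qquad w_k(j)^2\le\kappa^2u_k(j)w_k(j).\tag{4}$$
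In particular $\|u_k\|^2\le M$ and $\|w_k\|^2\le L^4$. Let $U,W$ be the matrices with these rows. Pairing $\mathbf\Phi u_k=t\varphi_k$ with $\psi^l$ yields
$$\langle w_l,u_k\rangle=tw_l(k)+t\lambda_l\delta_{kl}-\lambda_lu_k(l),$$
whence $\|WU^\star\|_F\le L^3\sqrt n$.

*Step 2: large singular values carry little energy.* Let $b=L^{60}$. For $i\ge0$ let $J_i$ index the columns of $W$ whose squared norm exceeds $b^{2i}$, and put
$$\alpha_i=\sum_{k\in\mathcal C}\sum_{j\in J_i}u_k(j)w_k(j).$$
Let $\Pi=\Pi_i$ project onto the eigenspaces of $WW^\star+UU^\star$ with eigenvalues above $b^{2i+1}$. Then
$$|J_i|\le nL^4b^{-2i},\qquad\operatorname{rank}\Pi\le2nL^4b^{-2i-1},$$
and therefore
$$|\langle\Pi W,\Pi U\rangle_F|\le\sqrt{\operatorname{rank}\Pi}\ \|WU^\star\|_F\le\sqrt2\,nL^{-25}.$$
We split this inner product over three groups of columns.

- Every column of $(\mathrm{Id}-\Pi)W$ and $(\mathrm{Id}-\Pi)U$ has squared norm at most $b^{2i+1}$. So $J_{i+1}$ contributes at least $\alpha_{i+1}-nL^{-56}$.
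- By (4) and Cauchy–Schwarz, $J_i\setminus J_{i+1}$ contributes at least $-\kappa(\alpha_i-\alpha_{i+1})$.
- On the remaining columns write $U'=W'\operatorname{diag}(p_j)+Y$. By (2), the absolute row and column sums of $Y$ are at most $L^4$ and $b^{2i}$. Hence $\|Y\|^2\le L^4b^{2i}$ and $\|\Pi Y\|_F^2\le2nL^{-52}$. These columns contribute at least $\beta_i-\sqrt2\,nL^{-24}$, where $\beta_i=\|\Pi W'\operatorname{diag}(\sqrt{p_j})\|_F^2$.

With $\delta=2nL^{-24}$ we obtain
$$\alpha_{i+1}+\beta_i\le\kappa(\alpha_i-\alpha_{i+1})+\delta,\qquad\text{so}\qquad\alpha_{i+1}-\delta\le\frac\kappa{1+\kappa}(\alpha_i-\delta).$$
Fix $i=\lceil30(1+\kappa)\log L\rceil$. Since $\alpha_0\le nM$, we have $\alpha_i\le2\delta$ and $\beta_i\le3\kappa\delta$. Consequently
$$\|\Pi U\|_F^2\le\alpha_i+2\beta_i+2\|\Pi Y\|_F^2\le nL^{-22}.$$
Let $N$ have rows $te_k-u_k\in\ker\mathbf\Phi$. Then $\|\Pi N\|_F^2\le nL^{-21}$. The rows of $N'=(\mathrm{Id}-\Pi)N$ also lie in the kernel, and $\|N'\|\le1+b^{i+1/2}\preceq1$. At least $n/2$ of them are within $L^{-10}$ of the corresponding rows of $N$. Keep these.

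*Step 3: rescaling.* Each retained row $N'_k$ has an entry of modulus at least $t-L^{-10}$. Multiply it by a factor $s$, with $|s|\le1+5\eta$, that turns an entry of largest modulus into $T$. Both $sN'_k$ and $sN_k$ have norm at most $L$ and entries in $[-2/3,2/3]$. Lemma 1 gives
$$H^*(sN_k)\le\log(2/\rho)+(1+5\eta)^6I=I+O(\eta L).$$
On the segment between the two vectors $\|\nabla H^*\|\le3L/\rho$, so the same estimate holds for $sN_k'$.

Label each row by the position of the chosen entry. A label occurs at most $9\|N'\|^2\preceq1$ times. Keep one row per label, and let $\mathcal D$ be the set of labels. □

The test functions are truncated versions of Cramér's exponential change of measure.

**Lemma 3.** *Put $\bar u_k=Te_k-v_k$. There are odd functions $f_k(x)$, $k\in\mathcal D$, such that*
$$\mathbb E|f_k|\le1,\qquad\|\mathbb E[f_kx]-\bar u_k\|\le e^{-L^{1/4}},\qquad\mathbb E\Big(\sum_kc_kf_k\Big)^2\preceq e^I\|c\|^2\quad\text{for all }c.$$

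*Proof:* Define the matrix $\Theta=(\theta_k(j))$ by $h_j'(\theta_k(j))=\bar u_k(j)$, and let
$$\ell_k(x)=\sum_j\big(\theta_k(j)x_j-h_j(\theta_k(j))\big).$$
Under the probability measure $\nu_k=e^{\ell_k}\mathbb P$, the coordinates are independent with mean vector $\bar u_k$, and $\ell_k$ has mean $H^*(\bar u_k)\le H^*(v_k)$. By (3) its variance is $O(L\log L)$ and its summands are $O(\log L)$. Bernstein's inequality gives
$$\nu_k\big(\ell_k>H^*(\bar u_k)+\eta L\big)\le\exp(-c_0L^{1/3}/\log L)$$
for an absolute $c_0>0$. Set $R=\exp(\max_kH^*(\bar u_k)+2\eta L)\preceq e^I$ and
$$\chi(s)=\frac{e^s}{1+e^s/R},\qquad a_k=\chi(\ell_k),\qquad f_k(x)=\frac{a_k(x)-a_k(-x)}2.$$
Then $\mathbb E|f_k|\le\mathbb Ea_k\le1$ and $\mathbb Ea_k^2\le R$. For a unit vector $g$,
$$|\langle g,\mathbb E[f_kx]-\bar u_k\rangle|=\big|\mathbb E_{\nu_k}[(1-a_ke^{-\ell_k})\langle g,x\rangle]\big|.$$
Here $0\le1-a_ke^{-\ell_k}\le\min(1,e^{\ell_k}/R)$ and $\mathbb E_{\nu_k}\langle g,x\rangle^2\le1+L^2$. Cauchy–Schwarz proves the second claim.

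For the third, recall that $\|A\circ A\|\le\|A\|^2$ for every matrix $A$. Lemma 1 gives $|\theta_k(j)-\bar u_k(j)/p_j|\le9\bar u_k(j)^2/\rho^3$, so $\|V\|\preceq1$ implies $\|\Theta\|\preceq1$.

Since $|\chi'|,|\chi''|\le\chi$, setting $x_j$ to zero changes $a_k$ by $-\chi'(\ell_k)\theta_k(j)x_j$, up to an error of at most $4\theta_k(j)^2a_k/\rho$. The Efron–Stein inequality now yields
$$\operatorname{Var}\sum_kc_ka_k\le2\big(\|\Theta\|^2+16\rho^{-2}\|\Theta\circ\Theta\|^2\big)\sum_kc_k^2\,\mathbb Ea_k^2\preceq e^I\|c\|^2.$$
The second moment of the odd part of a function is at most the variance of the function. □

The next lemma deals with the signal-dependent cut-off of the algorithm and with possibly huge entries of $\mathbf\Psi^\star\mathbf\Phi$. It uses the standard influence bound for half-spaces [8] and the entropy chain rule in a random order, as in [9].

**Lemma 4.** *Suppose $\mathbf\Psi$ succeeds with probability at least $1/L$, and $m=|\mathcal D|\ge L^{25}$. Put $G=\mathbf\Psi^\star\mathbf\Phi$. There are disjoint sets $\mathcal D'\subset\mathcal D$ and $J$, with $|\mathcal D'|\ge m/3$ and $|J|\le L^7$, and numbers $b_k$ with the following properties. For $k\in\mathcal D'$ we have $G_{kk}\ne0$, and the vector*
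$$g_k(j)=G_{kj}/G_{kk}\quad(j\notin J\cup\{k\}),\qquad g_k(j)=0\quad\text{otherwise},$$
*has norm at most $L^7$. Moreover, the convex set*
$$\mathcal K=\Big\{x\in\mathbb R^K:\ \sum_{k\in\mathcal D'}\Big(|b_k+\langle g_k,x\rangle|-\frac{1+\eta}2\Big)_+^2\le L^{41}\Big\}$$
*has probability at least $L^{-3}$.*

*Proof:* *Step 1: the size of the cut-off.* Write $z=Gx$. Let $s$ be a median of the numbers $|G_{kk}|$, $k\in\mathcal D$, and form $\lfloor m/4\rfloor$ disjoint pairs in the lower half.

Fix the coordinates outside a pair $a$ and consider its four states $(\pm1,0)$, $(0,\pm1)$. Call a state *correct* if the active member then scores strictly higher than the other member. Call it *marked* if it is incorrect or if all four states are correct. At least one state is marked. Let $Y_{a,c}$ indicate that state $c$ is marked, and put
$$X_a=\sum_cY_{a,c}\big(\mathbf 1_{x_a=c}-\mathbb P(x_a=c)\big).$$
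If no pair is in a marked state, then $X_a\le-\rho/4$ for all $a$.

Let $\Delta_a$ be the identity minus averaging over pair $a$. These operators are commuting orthogonal projections and $\Delta_aX_a=X_a$, so
$$\mathbb E\Big(\sum_aX_a\Big)^2=\sum_{a,a'}\mathbb E[\Delta_{a'}X_a\cdot\Delta_aX_{a'}]\le\sum_{a,a'}\mathbb E(\Delta_{a'}X_a)^2.$$
The indicator $\omega$ of a half-space is monotone in each coordinate, which gives $\mathbb E\operatorname{Var}_{x_j}\omega\le|\mathbb E\,\omega x_j|$. By the Efron–Stein and Bessel inequalities, $\sum_{a'}\mathbb E(\Delta_{a'}\omega)^2\le\sqrt m$. Each $Y_{a,c}$ is a Boolean function of sixteen such indicators, so the displayed sum is $O(m^{3/2})$. By Chebyshev's inequality some pair is in a marked state, except with probability $O(\rho^{-2}m^{-1/2})\le1/(2L)$.

If thresholding also succeeds, that pair $\{k,l\}$ has exactly one active member and four correct states. Let $z_k^0,z_l^0$ be the values of $z_k,z_l$ at $x_k=x_l=0$. Averaging over the sign of the active member gives
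$$\max(|z_k^0|,|G_{kk}|)>\max(|z_l^0|,|G_{lk}|),\qquad\max(|z_l^0|,|G_{ll}|)>\max(|z_k^0|,|G_{kl}|).$$
Hence $|z_k^0|,|z_l^0|<s$, and the active member scores less than $2s$. So $s>0$, and on an event $E_1$ of probability at least $1/(2L)$ thresholding succeeds and
$$\tau(x):=\max_{j\notin\Lambda}|z_j|<2s.$$

*Step 2: large entries.* From now on $k$ ranges over the upper half of $\mathcal D$, and $\bar g_k(j)=G_{kj}/G_{kk}$. Bessel's inequality for the centred indicators of $\{x_k=0\}$ shows that at most $8L$ indices satisfy $\mathbb P(x_k=0\mid E_1)<1/4$. Discard them. For the others,
$$\mathbb P\Big(\Big|\sum_{j\ne k}\bar g_k(j)x_j\Big|\le2\Big)\ge\frac1{8L}.$$
Apply Theorem 3b to the nonzero terms, with $\lambda=4$ and $\lambda_j=\frac12\min(|\bar g_k(j)|,1)$. This gives
$$\sum_{j\ne k}\min(\bar g_k(j)^2,1)\le L^4.$$
Thus $B_k=\{j:|\bar g_k(j)|>1\}$ has at most $L^4$ elements. By Hoeffding's inequality, the other off-diagonal entries contribute at most $L^3$ in every row, except with probability $2Ke^{-L^2/2}$. So with probability at least $1/(3L)$, for all $k$,
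$$x_k=0\quad\Longrightarrow\quad\Big|\sum_{j\in B_k}\bar g_k(j)x_j\Big|\le L^3+2.\tag{5}$$

Start with $J=\emptyset$. As long as there are $k,j\notin J$ with $|\bar g_k(j)|>L^4$, add $B_k\cup\{k\}$ to $J$. Given the coordinates in the old $J$, condition (5) for this $k$ fails with probability at least $\rho/2$, because at most one value of $x_j$ satisfies the inequality. The condition depends only on coordinates in the new $J$.

After $r$ steps we therefore have $(1-\rho/2)^r\ge1/(3L)$. Hence $r\le L^2$ and $|J|\le L^7$. Discard the rows in $J$. The remaining rows satisfy $\|g_k\|\le L^7$.

Remove from $E_1$ the event that some $|\langle g_k,x\rangle|>L^8$, which has probability at most $2Ke^{-L^2/2}$. Put $\xi=\eta/6$. By pigeonholing, confine $\tau(x)$ to an interval $[\tau_0,\tau_0+\xi s)$, and then fix the most favourable value of $x_J$. This gives an event $E$ with $\mathbb P(E)\ge L^{-2}$, depending only on the coordinates outside $J$.

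Let $b_k=\sum_{j\in J}\bar g_k(j)x_j$ for this fixed value, $\zeta_k=b_k+\langle g_k,x\rangle$ and $\tau_k=\tau_0/|G_{kk}|$. On $E$ we have $|\zeta_k-b_k|\le L^8$ and
$$x_k=0\ \Rightarrow\ |\zeta_k|\le\tau_k+\xi,\qquad x_k\ne0\ \Rightarrow\ |x_k+\zeta_k|>\tau_k.\tag{6}$$

*Step 3: few rows have large interference.* Draw $x$ from $\mathbb P(\cdot\mid E)$ and reveal its coordinates at independent uniform times $t_j\in[0,1]$. Let $q_k$ be the law of $x_k$ given the times and the earlier coordinates, and let $\mathbb P_k$ be its original law. The chain rule gives
$$\sum_k\mathbb E\,\mathrm{KL}(q_k\|\mathbb P_k)\le\log(1/\mathbb P(E))\le2\log L.\tag{7}$$

Fix $k$ and call $j$ *heavy* if $|g_k(j)|>L^{-3}$. There are at most $L^{20}$ heavy indices. Let $\mathcal T_k$ be the event that $t_k>1-L^{-21}$ and all heavy indices precede $k$. Its probability is at least $L^{-21}/2$.

On $\mathcal T_k$ define the estimate
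$$\hat\zeta_k=b_k+\sum_{j\text{ heavy}}g_k(j)x_j+\frac1{t_k}\sum_{j\text{ not heavy},\ t_j<t_k}g_k(j)x_j.$$
Given $x$, $t_k$ and $\mathcal T_k$, the error $\hat\zeta_k-\zeta_k$ is a sum of independent centred terms bounded by $L^{-3}$, with variance at most $2L^{-7}$. By Bernstein's inequality its modulus exceeds $\xi$ with probability at most $K^{-2}$.

Let $\mathcal A_k=\mathcal T_k\cap\{|\hat\zeta_k|>\frac12+2\xi\}$. On this event put $c_k=0$ if $|\hat\zeta_k|>\tau_k+2\xi$, and $c_k=-\operatorname{sign}\hat\zeta_k$ otherwise. Both $\mathcal A_k$ and $c_k$ are known before $x_k$ is revealed.

If $|\hat\zeta_k-\zeta_k|\le\xi$, then (6) forces $x_k\ne c_k$. In the first case this is immediate. In the second, $\tau_k>\frac12$ and $\frac12<|\zeta_k|\le\tau_k+3\xi$, so $|c_k+\zeta_k|\le\tau_k$.

The variational formula for relative entropy, applied to $-\mathbf 1_{\{c\}}$, gives
$$\mathrm{KL}(q\|\mathbb P_k)\ge\tfrac12\mathbb P_k(c)-q(c)\ge\rho/4-q(c).$$
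Use this on $\mathcal A_k$ with $c=c_k$. Writing $\pi_k=\mathbb P(|\zeta_k|>\frac12+3\xi\mid E)$, we get
$$\mathbb E\,\mathrm{KL}(q_k\|\mathbb P_k)\ge\tfrac18\rho L^{-21}\pi_k-2K^{-2}.$$
By (7), $\sum_k\pi_k\le L^{24}$.

Discard the rows with $\pi_k=1$. At least $m/3$ rows remain, and they form $\mathcal D'$. For these, $|b_k|\le1+L^8$, so $|\zeta_k|\le3L^8$ on $E$. The sum defining $\mathcal K$ thus has conditional mean at most $9L^{40}$. Markov's inequality finishes the proof. □

*Proof:* [Theorem 2b] Suppose some $\mathbf\Psi$ succeeds with probability at least $1/L$. By (1) and Lemma 2, $Z\preceq|\mathcal D|$, so $|\mathcal D|\ge L^{25}$ and Lemma 4 applies. Let $m'=|\mathcal D'|$, let $A$ have rows $g_k$, and put $f=(f_k)$ and $b=(b_k)$, all for $k\in\mathcal D'$. We estimate $\mathbb E\langle f,b+Ax\rangle$ in two ways.

Let $\hat x$ be the point of $\mathcal K$ nearest to $x$. Theorem 3a gives $\mathbb E\|x-\hat x\|^2\le48\log L$. The vector $b+A\hat x$ is within distance $L^{21}$ of the cube of half-width $(1+\eta)/2$. Hence
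$$\mathbb E\langle f,b+Ax\rangle\le\frac{1+\eta}2m'+L^{21}\big(\mathbb E\|f\|^2\big)^{1/2}+\big(48\log L\cdot\mathbb E\|A^\star f\|^2\big)^{1/2}.$$
Apply Lemma 3 to the coordinate vectors and to the columns of $A$. It shows that the last two terms are $\preceq\sqrt{e^Im'}$.

For the other direction consider the matrix $\Gamma_{kl}=\langle e_k+g_k,v_l\rangle$, $k,l\in\mathcal D'$. The bound on $\|V\|$ gives $\|\Gamma\|_F\preceq\sqrt{m'}$. Since $Gv_l=0$, we also have
$$\Gamma_{kl}=-\sum_{j\in J}\frac{G_{kj}}{G_{kk}}\,v_l(j),$$
so $\Gamma$ has rank at most $L^7$. Therefore
$$\Big|Tm'-\sum_k\langle g_k,\bar u_k\rangle\Big|=|\operatorname{tr}\Gamma|\preceq\sqrt{m'}.$$
As $\mathbb Ef=0$, Lemma 3 yields
$$\mathbb E\langle f,b+Ax\rangle\ge\big(\tfrac12+\eta\big)m'-|\operatorname{tr}\Gamma|-m'L^7e^{-L^{1/4}}.$$

The two estimates give $\eta m'\preceq\sqrt{e^Im'}$, and so $m'\preceq e^I$. But then $Z\preceq ne^{-I}\preceq m'e^{-I}\preceq1$, a contradiction. □

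Theorem 1 certifies one pair $(\mathbf\Phi,\mathbf\Psi)$. Theorem 2 shows that, after optimising over $\mathbf\Psi$, a union bound locates the transition up to a factor $K^{o(1)}$ in $Z$. Correlating the errors of different atoms cannot gain more. The result is asymptotic, and our $K_0$ is far beyond practical sizes. We do not know how far the lower bound on the $p_j$ can be relaxed.

## III. Applications

### A. The Best Recoverable Sparsity

Now let the support be uniformly random of a prescribed size, still with independent signs. Say that $\mathbf\Psi$ *reaches* $S$ if it succeeds with probability at least $2/\log K$ at every support size up to $S$. For a normalised sensing dictionary put
$$\tilde\mu=\max_{j\ne k}|\langle\psi_k,\varphi_j\rangle|,\qquad\sigma_k^2=\sum_{j\ne k}\langle\psi_k,\varphi_j\rangle^2.$$
Sufficient conditions of the kind used in [13] and in [7], [11], with arbitrary constants, read
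$$\text{(A)}\quad\tilde\mu_2^2(S)=O(1/\log K),\qquad\qquad\text{(B)}\quad\tilde\mu+\frac SK\max_k\sigma_k^2=O(1/\log K).$$

**Theorem 4.** *Fix $0<\gamma\le2/3$ and $0<\varepsilon<1$. Consider dictionaries with $K\to\infty$ for which some sensing dictionary reaches $S$, where $K(\log K)^{-2+\gamma}\le S\le K/2$. Build $\mathbf\Psi_c$ with $p_j=(1-\varepsilon)S/K$. At each support size up to $(1-\varepsilon)S$, the following hold with probability $1-o(1)$.*

*a) Outside a fixed set of $K^{o(1)}$ atoms, $\mathbf\Psi_c$ scores all active atoms above $1/2$ and all inactive atoms below $1/2$. In particular, thresholding misses at most $K^{o(1)}$ atoms.*

*b) If some normalised sensing dictionary satisfies (A) or (B), then $\mathbf\Psi_c$ recovers the support exactly.*

*c) If $\mathbf\Psi_0$ satisfies (B) and has $\tilde\mu=o(1/\log K)$, then $\mathbf\Psi_0$ also recovers it exactly.*

*Proof:* Put $p=(1-\varepsilon/2)S/K$ and $p'=(1-\varepsilon)S/K$. We indicate the density by a superscript. At density $p$, the support has size at most $S$ with probability $1-o(1)$. Theorem 2b, with $\gamma/2$ in place of $\gamma$, gives $Z^p<\exp(L^{1-\gamma/6})$.

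For a uniform support of size at most $p'K$ we have $\mathbb P(B\subset\Lambda)\le(p')^{|B|}$ for every set $B$. Expanding $\prod_{j\in\Lambda\setminus\{k\}}(1+(\cosh w_j-1))$ shows that the Chernoff bounds for density $p'$ remain valid for such supports.

a) Let $a=\log(p/p')/\log(2e^2/p)$, which is at least of order $\varepsilon/\log L$. For $w\ge0$ put $q=p(\cosh w-1)$. The logarithmic derivative of $\cosh w-1$ is at most $1+2/w$, and $e^w\le2(1+q)/p$. Hence
$$1+p'\big(\cosh((1+a)w)-1\big)\le1+\frac{p'}p\,e^{a(2+w)}q\le1+q(1+q)^a\le(1+q)^{1+a}.$$
So $F_k^{p'}((1+a)\psi)\ge(1+a)F_k^p(\psi)$, and thus $I_k^{p'}\ge(1+a)I_k^p$.

Call $k$ exceptional if $I_k^p<L^{1-\gamma/7}$. There are at most $Z^p\exp(L^{1-\gamma/7})=K^{o(1)}$ such atoms. The Chernoff bounds of the others sum to at most
$$3Z^p\exp(-aL^{1-\gamma/7})+3/K=o(1).$$

b) It suffices to show that $I_k^p\ge cL$ for all $k$ and some constant $c>0$. Take $\lambda=c'L$ with a small constant $c'>0$. Under (B), the bound $h(w)\le pw^2$ for $|w|\le1$ gives $F_k^p(\lambda\psi_k)\ge\lambda/4$. Under (A), averaging first over the signs gives
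$$\mathbb E\exp\Big(\lambda\sum_{j\ne k}\langle\psi_k,\varphi_j\rangle x_j\Big)\le\mathbb E\exp\Big(\tfrac12\lambda^2\tilde\mu_2^2(S)\big(1+|\Lambda|/S\big)\Big)\le\exp\big(\tfrac32\lambda^2\tilde\mu_2^2(S)\big),$$
with the same conclusion.

c) Uniformly in $p$, we have $h(w)\sim pw^2/2$ as $w\to0$ and $h^*(u)\sim u^2/(2p)$ as $u/p\to0$. Put $r_k=\min(1/(8p\sigma_k^2),2L)$. Any normalised sensing dictionary with $\tilde\mu=o(1/L)$ then satisfies
$$F_k^{p'}(4r_k\psi_k)\ge\big(2-p'/p-o(1)\big)r_k\qquad(p'\le p).\tag{8}$$
In the other direction, the definition of $h^*$ shows that
$$\tfrac12\varphi_k=\sum_{j\ne k}u_j\varphi_j\quad\Longrightarrow\quad I_k\le\sum_{j\ne k}h^*(u_j).\tag{9}$$
The matrix $\mathbf\Psi_0^\star\mathbf\Phi$ has entries $P_{kj}/P_{kk}$, where $P=\mathbf\Phi^\dagger\mathbf\Phi$ is an orthogonal projection. From $\mathbf\Phi P=\mathbf\Phi$ we get
$$\sigma_k^2\varphi_k=\sum_{j\ne k}\langle\psi_k,\varphi_j\rangle\varphi_j.$$
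If $r_k<2L$, the resulting coefficients in (9) are $o(p)$, so $I_k^p\le(1+o(1))r_k$. Thus $\sum_ke^{-r_k}\le K^{o(1)}$. By (B) all $r_k$ are at least of order $L$, and $p'/p\le1-\varepsilon/2$. The Chernoff bounds from (8) therefore sum to $o(1)$. □

For the Dirac–DCT dictionary used in [13] we have $\sigma_k=1$. Estimates (8) and (9) place the transition at $S\sim d/(4\log K)$, and by Theorem 2b no sensing dictionary raises it. The constant $0.3$ fitted to the simulations there thus has the asymptotic value $1/4$.

### B. An Example Against the Pseudo Inverse

The flatness required in Theorem 4c concerns $\mathbf\Psi_0^\star\mathbf\Phi$. It cannot be replaced by incoherence of $\mathbf\Phi$.

For $m=4^r\ge16$ there are four orthonormal bases of $\mathbb R^m$ such that vectors from different bases have inner product $\pm m^{-1/2}$, see [3]. Call their elements $b_1,\dots,b_{4m}$. Let $\mathbf\Phi_a$ consist of the $K=8m$ unit vectors
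$$\varphi_{k,\pm}=\big(\sqrt a\,e_k,\ \pm\sqrt{1-a}\,b_k\big)\in\mathbb R^{4m}\oplus\mathbb R^m .$$
Then $d=5m$, the dictionary $\mathbf\Phi_{1/2}$ has coherence $1/(2\sqrt m)$, and $\mathbf\Phi_{4/5}$ is a tight frame.

**Theorem 5.** *Fix $0<\varepsilon<1/2$, let $S_*=K/(12\log K)$ and let $m\to\infty$. For both $a=1/2$ and $a=4/5$:*

*a) No sensing dictionary reaches $(1+\varepsilon)S_*$.*

*b) The dictionary $\mathbf\Psi_c$ built with $p_j=(1-\varepsilon)S_*/K$ succeeds with probability $1-o(1)$ at support sizes up to $(1-\varepsilon)S_*$. For $a=1/2$, so does plain thresholding.*

*c) The dictionary $\mathbf\Psi_0$ fails with probability $1-o(1)$ at support size $S$ whenever $S/\sqrt d\to\infty$ and $S=o(d)$.*

*Proof:* The two dictionaries differ by an invertible map of $\mathbb R^d$. They therefore have the same $I_k$ and the same matrix $\mathbf\Psi_0^\star\mathbf\Phi$.

a) Since $3b_k=\sum_{l\ne k}\langle b_k,b_l\rangle b_l$, we have
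$$\tfrac12\varphi_{k,\pm}=\tfrac12\varphi_{k,\mp}\pm\tfrac16\sum_{l\ne k}\langle b_k,b_l\rangle(\varphi_{l,+}-\varphi_{l,-}).$$
The squares of the small coefficients sum to $1/6$. At density $p=(1+\varepsilon/2)/(12L)$, estimate (9) gives
$$I_k\le\log(2/p)+\frac{1+o(1)}{12p}.$$
So $Z$ is at least a positive power of $K$. A sensing dictionary reaching $(1+\varepsilon)S_*$ would succeed at this density with probability at least $1/L$, contradicting Theorem 2b.

b) The Gram matrix of $\mathbf\Phi_{1/2}$ has $\sigma_k^2=3/2$. Apply (8) with $p=p'=(1-\varepsilon)/(12L)$. All its Chernoff exponents, and hence all $I_k$, are at least $(1-o(1))L/(1-\varepsilon)$.

c) The matrix $\mathbf\Psi_0^\star\mathbf\Phi$ is the Gram matrix of the tight frame $\mathbf\Phi_{4/5}$. Its entry between the twins $\varphi_{k,+}$ and $\varphi_{k,-}$ is $3/5$. All other off-diagonal entries have modulus at most $1/(5\sqrt m)$.

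The number of fully active twin pairs has mean $S(S-1)/(2K-2)$, which tends to infinity and is $o(S)$. Its variance is at most its mean. So with probability $1-o(1)$ there is an active pair with opposite signs, and also a pair with exactly one active member.

Condition on the support and on the relative signs within pairs, and pick one pair of each kind. Every occupied pair still carries an independent uniform sign. The interference from other pairs therefore has mean zero and variance $O(S/m)=o(1)$. With probability $1-o(1)$, an active atom of the first pair scores $2/5+o(1)$, while the inactive atom of the second scores $3/5+o(1)$. □

For $\mathbf\Phi_{1/2}$ the pseudo inverse lowers the off-diagonal energy of every row from $3/2$ to $3/5$. It does so by placing most of the remaining energy in a single entry, and that entry brings back the square root barrier. The functions $F_k$ account for the tail probability created by such an entry, which the Frobenius norm does not see.
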